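# The Oracle Property in the Partially Linear Single-Index Errors-in-Variables Model with Unknown Error Distribution: A $(\log n)^2$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We study variable selection and estimation in the partially linear single-index model when all covariates are measured with error and only the error covariance is known. The existing oracle theorem assumes a fixed dimension and an exact SIMEX extrapolant. We use neither, and impose no linearity condition on the covariates. We assume instead that covariates and errors are $m$-dependent and sub-exponential, that the errors in the two parts of the model are independent, and that a Cramér condition holds. The link is twice continuously differentiable with nonzero average derivative, and the $s$ nonzero index coefficients are $O(s^{-1/2})$. Under these and routine moment and signal conditions, a cumulant-corrected estimator has the oracle property at the root-$n$ rate once $s\ge C(\log n)^2$. The number of candidate variables may be nearly exponential in $n$. The order $(\log n)^2$ is optimal for this class: for every $s\ge3$, two of its members have the same observable distribution, different active sets, and index coefficients that differ by more than $e^{-7\sqrt s}$.

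**Keywords:**

- *partially linear model; single-index model; measurement error; cumulants; oracle property; identification*

**AMS Subject Classification:**

- 62G05, 62G20, 62J07.

## 1. INTRODUCTION

The partially linear single-index model allows a nonlinear effect of many covariates without multivariate smoothing. It has the form
$$Y=g(X^\top\theta)+Z^\top\beta+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0, \tag{1.1}$$
where $X\in\mathbb R^p$, $Z\in\mathbb R^q$ and the link $g$ is unknown. The vector $\theta$ has Euclidean norm one, and its first nonzero component is positive. We observe $n$ independent copies of $(Y,W,T)$, where
$$W=X+U,\qquad T=Z+V. \tag{1.2}$$
The errors $(U,V)$ are centred and independent of $(X,Z,Y)$. Their covariances $\Sigma_u$ and $\Sigma_v$ are known, but their distribution is not.

When only linear covariates are mismeasured, the covariance suffices to remove the bias. See Liang and Wang (2005) and Liang and Li (2009) and, for high-dimensional linear models, Loh and Wainwright (2012) and Datta and Zou (2017). For errors inside the link, Yang et al (2019) and Lin et al (2022) used the SIMEX method of Cook and Stefanski (1994). Wang and Zhang (forthcoming) added the SCAD penalty. Their main theorem asserts the oracle property of Fan and Li (2001) for fixed $p$ and $q$, assuming that the extrapolant is exact. This assumption is severe. As Section 4 shows, a polynomial extrapolant is exact only for a constant link.

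Another approach restricts the covariates. Carroll and Li (1992) showed that corrected least squares recovers the index when the covariates have a linear conditional mean given the index. Zhang et al (2014) developed a surrogate inverse regression method in diverging dimension. Li and Yin (2007) proved an invariance law that is exact under normality and holds approximately, for random directions, as the dimension grows. Without measurement error, Erdogdu et al (2016) and Goldstein and Wei (2019) bounded the bias of least squares under non-Gaussian designs. For a well-spread vector with $s$ nonzero entries, the former obtain a coordinatewise bias of order $1/s$. Such a bias is negligible for root-$n$ inference only if $s\gg\sqrt n$.

In this paper we remove that bias to all orders, although neither the covariate distribution nor the error distribution is known. We work under conditions (A1)–(A7) below. Their main restrictions are finite-range dependence, sub-exponential tails, a Cramér condition, a well-spread index and a nonzero average derivative. We prove three results.

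1. The coordinatewise error is of order at most $\sqrt{\log\{n(p+q)\}/n}+e^{-c\sqrt s}$, provided $s$ exceeds a constant and $s\log\{n(p+q)\}/n$ is small.
2. If $s\ge C(\log n)^2$ and the nonzero coefficients are not too small, the oracle property holds at the root-$n$ rate. The correction adds nothing to the asymptotic variance.
3. The exponent $\sqrt s$ and the threshold $(\log n)^2$ have the best possible order over this class.

The positive results require many active index variables, so they do not contain the fixed-dimensional setting. The third result shows that this is unavoidable: for fixed $s$, the index is not identified in the class.

Some ingredients are classical. The use of joint cumulants to eliminate measurement error goes back to Geary (1942), and Schennach and Hu (2013) studied identification without side information for a scalar regressor. Our expansion is related to the cumulant version of Stein's identity in Barbour (1986). The new step is to estimate the terms of that expansion up to order $\log n$. We recover the contribution of the link from interactions between distant groups of active covariates, and the latent cumulants from a contraction.

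The rest of the paper is organized as follows. Section 2 describes the method and states the theorems. Section 3 specifies the algorithm. Section 4 contains examples and Section 5 concludes. The proofs are in the Appendix.

## 2. METHODOLOGY AND ASYMPTOTIC PROPERTIES

### 2.1. Methods

List the $d=p+q$ covariates in a given order as a vector $D$, and write (1.2) as $O=D+\zeta$. Let $\mathcal X$ and $\mathcal Z$ be the positions of $X$ and $Z$. We regard $\theta$ and $\beta$ as vectors in $\mathbb R^d$ supported on these sets. A bar denotes centring at the population mean. Put
$$\tau=Eg'(X^\top\theta),\quad \gamma=\tau\theta,\quad \phi=\gamma+\beta,\quad S=\gamma^\top\bar D,$$
and let $\Sigma=\operatorname{Cov}(D)$, $\Sigma_\zeta=\operatorname{Cov}(\zeta)$ and $\mu=\operatorname{Cov}(O,Y)$. We estimate $\phi$ first and normalize $\gamma$ afterwards.

For a power series $F(t)=\sum_\alpha F_\alpha t^\alpha$, write $\partial_xF=x^\top\nabla F$. Define
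$$\kappa(t)=\log Ee^{t^\top\bar D},\qquad Q(t)=\log Ee^{t^\top\bar O}-\tfrac12t^\top\Sigma_\zeta t,\qquad M(t)=\frac{E(Ye^{t^\top O})}{Ee^{t^\top O}}.$$
The coefficients of $Q$ and $M$ are polynomials in observable moments. The Hessian of $Q$ at zero is $\Sigma$, and $\nabla M(0)=\mu$.

Let $m$ be the dependence range in (A1) below, and let $K$ be an integer. Call a multi-index *linked* if consecutive points of its support are at most $2m$ apart. Let $\Pi$ retain the monomials $t^\alpha$ for which $\alpha$ is linked, $1\le|\alpha|\le K$ and $\sum_{j\in\mathcal Z}\alpha_j\le1$.

The error distribution cancels from the ratio $M$. If $U$ and $V$ are independent, every monomial of $\partial_\beta(Q-\kappa)$ has degree at least two in the $\mathcal Z$ variables. Hence
$$\Pi(M-\partial_\beta Q)=\Pi\,E\{g(X^\top\theta)e^{t^\top\bar D-\kappa(t)}\}. \tag{2.1}$$

For a vector $x$ supported on $\mathcal X$ and a series $b$ without constant term, put
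$$\Delta(t,z)=\int_0^z\{b(t+ux)-b(ux)\}\,du. \tag{2.2}$$
At $x=\gamma$ and $b=b_0:=\partial_\gamma\kappa$, this equals $\kappa(t+z\gamma)-\kappa(t)-\kappa(z\gamma)$. If $g(X^\top\theta)$ were $e^{zS}/Ee^{zS}$, the expectation in (2.1) would therefore be $e^{\Delta(t,z)}$. For a general link, we approximate it by $b_0$ plus a linear functional, acting on $z$, of $e^\Delta$.

To determine the functional, take weight vectors $w_1,\dots,w_K$ supported on widely separated subsets of $\mathcal X$. With $O'$ an independent copy of $O$, put
$$\pi_r=E\Big\{Y\prod_{l=1}^r w_l^\top(O-O')\Big\},\qquad a_l(z)=w_l^\top\nabla_t\Delta(0,z),\qquad P_r=a_1\cdots a_r. \tag{2.3}$$
Let $\Lambda$ be the linear functional on series in $z$ that depends only on the coefficients of $z^2,\dots,z^K$ and satisfies $\Lambda P_r=\pi_r$ for $2\le r\le K$. This is a triangular system, nonsingular when all $a_l'(0)\ne0$. Define
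$$\mathcal N(x,b,\pi)=\Pi\Lambda e^{\Delta}. \tag{2.4}$$
Lemma A.5 shows that the left side of (2.1) equals $\Pi b_0+\mathcal N(\gamma,\Pi b_0,\pi)$ up to an exponentially small error.

We solve the empirical version of this equation. For a polynomial $H$ with linear part $h^\top t$, set
$$\phi(H)=\hat\Sigma^{-1}(\hat\mu-h),\qquad b(H)=\Pi(\hat M-\partial_{\beta(H)}\hat Q)-H, \tag{2.5}$$
where $\gamma(H)$ and $\beta(H)$ are the $\mathcal X$ and $\mathcal Z$ parts of $\phi(H)$. Iterate
$$H^{(0)}=0,\qquad H^{(i+1)}=\mathcal N\{\gamma(H^{(i)}),b(H^{(i)}),\hat\pi\},\quad i=0,\dots,K. \tag{2.6}$$
The starting value $\phi(0)$ is a corrected least-squares estimator. Our estimator is $\hat\phi=\phi(H^{(K+1)})$. Thresholding and refitting give the final estimators $\tilde\theta$ and $\tilde\beta$. Section 3.1 specifies these steps, the weights and the moment estimates.

### 2.2. Properties

Let $s$ be the number of nonzero components of $\theta$, and let $\mathcal A$ be the support of $\phi$. Fix an integer $m\ge1$ and a constant $L\ge2$. Everything else may depend on $n$. We use the following conditions.

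(A1) Each of $D$ and $\zeta$ is $m$-dependent: subvectors indexed by sets more than $m$ apart are independent. Also, $U$ and $V$ are independent.

(A2) $Ee^{|D_j|/L}\le2$ and $Ee^{|\zeta_j|/L}\le2$ for all $j$, $EY^4\le L$, and $\|\beta\|\le L$.

(A3) $\lambda_{\min}(\Sigma)\ge1/L$ and $\operatorname{Var}(\varepsilon\mid D)\ge1/L$.

(A4) The function $G(x)=g(\theta^\top ED+x)$ is twice continuously differentiable, with $|G(x)|+|G'(x)|+|G''(x)|\le Le^{L|x|}$. The average derivative $\tau$ exists and $|\tau|\ge1/L$.

(A5) $\|\theta\|_\infty\le L/\sqrt s$.

(A6) For all real $v$ and all sets $I$ with $|I|\le\sqrt s$, almost surely
$$|E(e^{iv\theta^\top D}\mid D_I)|\le L\exp\{-\min(v^2,s)/L\}.$$

(A7) $\log d\le n^{1-1/L}$.

Condition (A1) allows arbitrary nonlinear dependence between nearby covariates, including dependence between $X$ and $Z$. The regression error may be heteroscedastic. The measurement errors may be skewed or discrete, and their characteristic functions may vanish. Condition (A6) is a Cramér condition, which Section 4 verifies for moving averages.

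Put $\eta=\sqrt{\log(nd)/n}$.

**Theorem 2.1.** *There are positive constants $c_0,K_0,C$, depending only on $m$ and $L$, with the following property. Suppose that (A1)–(A7) hold, $\eta\sqrt s\le c_0$, and*
$$K_0\le K\le\min\{c_0\sqrt s,\lceil\log n\rceil\}.$$
*Then, with probability at least $1-2/n$,*
$$\|\hat\phi-\phi\|_\infty\le C(\eta+e^{-K}).$$

The largest admissible $K$ gives an error of order $\eta+e^{-c_0\sqrt s}$.

For the next theorem, put $Y^\circ=Y-\phi^\top O$ and $\Omega=\operatorname{Cov}(\bar O_{\mathcal A}\bar Y^\circ)$. Let $\Sigma_{\mathcal A}=\operatorname{Cov}(D_{\mathcal A})$. Let $\vartheta$ and $\tilde\vartheta$ collect the coordinates in $\mathcal A$ of $(\theta,\beta)$ and $(\tilde\theta,\tilde\beta)$.

**Theorem 2.2.** *There is a constant $C_0=C_0(m,L)$ with the following property. Suppose that (A1)–(A7) hold and $s\ge C_0(\log n)^2$. Take $K=\lceil\log n\rceil$, and suppose that the selection threshold $\lambda$ satisfies*
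$$\lambda/\eta\to\infty,\qquad \min_{j\in\mathcal A}|\vartheta_j|/\lambda\to\infty.$$
*Then the following hold.*

(i) *Sparsity: with probability tending to one, the selected set is $\mathcal A$, and $(\tilde\theta,\tilde\beta)$ equals the refitted estimator computed with $\mathcal A$ known.*

(ii) *Asymptotic normality: let $a\in\mathbb R^{\mathcal A}$ be deterministic, with $\|a\|=1$ and $\|a\|_1=O(1)$. Let $a_\tau$ be $a$ with its $\mathcal X$ coordinates divided by $\tau$. Then*
$$\frac{\sqrt n\,a^\top(\tilde\vartheta-\vartheta)}{\sigma_n}\xrightarrow{d}N(0,1),\qquad \sigma_n^2=a_\tau^\top\Sigma_{\mathcal A}^{-1}\Omega\Sigma_{\mathcal A}^{-1}a_\tau.$$
*Here $\sigma_n$ is bounded away from zero and infinity, and the estimator in Section 3.1 satisfies $\hat\sigma_n/\sigma_n\to1$ in probability.*

This is the sandwich variance of corrected least squares on the active variables. To first order, removing the bias costs nothing.

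**Theorem 2.3.** *Let $L$ exceed a sufficiently large absolute constant, and list $X$ before $Z$. For every $s\ge3$, $p\ge s+1$ and $q\ge0$, there are two models satisfying (A1)–(A6), each with $s$ active index variables, such that:*

(i) *they have the same $g$, $\tau$, $\beta$, $\Sigma_u$, $\Sigma_v$ and distribution of $(Y,W,T)$;*

(ii) *their active sets differ, and every nonzero coefficient is at least $e^{-7\sqrt s}$;*

(iii) *their values of $\theta_1$ differ by at least $2e^{-7\sqrt s}$.*

*Consequently, at every sample size, any selector fails with probability at least $1/2$ in one of the two models. Likewise, any estimator of $\theta_1$ has error at least $e^{-7\sqrt s}$ with probability at least $1/2$ in one of them.*

If $3\le s\le(\log n)^2/400$, then $e^{-7\sqrt s}\ge n^{-0.35}$. When $\log d=o(n^{0.3})$, these models meet every hypothesis of Theorem 2.2, for a suitable $\lambda$, except the lower bound on $s$. Yet no procedure is selection consistent in both, and none is root-$n$ consistent in both. This is a statement about the whole class. Particular designs, such as Gaussian ones, permit root-$n$ estimation with smaller $s$.

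## 3. IMPLEMENTATION

### 3.1. Algorithm

A median-of-means estimate divides the observations into $B$ equal blocks, discards any remainder, and takes the median of the block means; see Lugosi and Mendelson (2019). If an operation below is undefined, the procedure returns zero.

**Step 1.** Use the first half of the sample. Estimate $E(O^\alpha)/\alpha!$ and $E(YO^\alpha)/\alpha!$ for every $\alpha$ dominated coordinatewise by a linked multi-index of degree at most $K+1$. Use medians of means with $B=\lceil8\log(nN_0)\rceil$, where $N_0$ is the number of these expectations. By substitution, estimate the linked coefficients of $M$ of degrees $1,\dots,K$ and those of $Q$ of degrees $2,\dots,K+1$. Set the other coefficients to zero. This gives $\hat M$, $\hat Q$, $\hat\mu=\nabla\hat M(0)$ and $\hat\Sigma=\nabla^2\hat Q(0)$.

**Step 2.** Put $v=\{\hat\Sigma\gamma(0)\}_{\mathcal X}$, with ordered absolute values $|v|_{(1)}\ge|v|_{(2)}\ge\cdots$. Let $N$ maximize $k|v|_{(k)}^2$ over $1\le k\le\min(p,\|v\|_\infty^{-2})$. List the positions of the $N$ largest absolute values in increasing order. Moving along this list, form consecutive groups $I_1,\dots,I_K$ with $|I_l|=\lfloor N/(4l^2)\rfloor$, skipping $m(K+1)$ entries between groups. Set
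$$w_{lj}=\frac{1\{j\in I_l\}}{|I_l|\,v_j},$$
understood as zero outside $I_l$.

**Step 3.** Divide the second half of the sample into pairs. Estimate $\pi_2,\dots,\pi_K$ in (2.3) by medians of means with $B$ blocks.

**Step 4.** Run (2.6). Record $\hat\phi$ and the linear coefficient vector $\hat h$ of $H^{(K+1)}$.

**Step 5.** Select $\hat{\mathcal A}=\{j:|\hat\phi_j|>\lambda\}$ and delete the other variables. Split the sample into halves. On one half, run Steps 1–4 with $K=\lceil\log\lfloor n/2\rfloor\rceil$, obtaining new values $\hat\phi,\hat h,\hat\Sigma$. On the other half, let $\mu'$ and $\Sigma'+\Sigma_\zeta$ be the unbiased sample versions of $\operatorname{Cov}(O,Y)$ and $\operatorname{Cov}(O)$. Form
$$\tilde\phi^{(1)}=\hat\phi+\hat\Sigma^{-1}(\mu'-\Sigma'\hat\phi-\hat h). \tag{3.1}$$
Exchange the halves and average the two results, as in Schick (1986), to obtain $\tilde\phi=\tilde\gamma+\tilde\beta$. Put $\tilde\theta=\tilde\gamma/\tilde\tau$, where $\tilde\tau=\pm\|\tilde\gamma\|$ has the sign of the first nonzero component of $\tilde\gamma$.

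For the standard error, use the half on which $\mu'$ was computed in (3.1). Centre $a_{\tilde\tau}^\top\hat\Sigma^{-1}O_i$ and $Y_i-\hat\phi^\top O_i$ at their sample means, and let $\hat\sigma_n^2$ be the sample variance of their product.

### 3.2. Tuning parameters selection

No bandwidth is needed. In Theorem 2.2 the procedure uses the ordering and $m$, but not $s$ or $L$. One may take $\lambda=\eta\log\log n$ when the signal condition holds for this choice. A smaller $K$ in Theorem 2.1 requires a lower bound on $c_0\sqrt s$.

Only $dC^K$ monomials occur, with $C$ depending on $m$. The number of arithmetic operations is therefore polynomial in $n$ and $d$ for fixed $m$. The constants have not been optimized, and we make no claim about performance at moderate sample sizes.

## 4. EXAMPLES

**Designs satisfying (A6).** Let $e_1,e_2,\dots$ be independent copies of a standardized variable with a density. Its characteristic function is bounded in modulus by $\exp\{-c\min(u^2,1)\}$. Suppose that each $X_j$ is an affine function, with bounded coefficients, of boundedly many $e_k$, and that each $e_k$ enters boundedly many $X_j$. Each $Z_j$ may be any function of boundedly many $e_k$ and of independent noise.

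Under (A3) and (A5), $\theta^\top\bar D=\sum u_ke_k$ with $\max|u_k|\le C/\sqrt s$ and $\sum u_k^2\ge1/L$. Conditioning on the noise and on the $O(\sqrt s)$ variables that enter $D_I$ removes $O(s^{-1/2})$ from this sum of squares. The product of the remaining characteristic functions gives (A6), possibly with a larger $L$. Independent uniform covariates are a special case.

**Polynomial extrapolation.** Suppose $\sigma_u^2=\theta^\top\Sigma_u\theta>0$. At the true parameters, the population SIMEX curve for the link at $t$ is
$$\omega\mapsto\frac{E[(Y-T^\top\beta)\exp\{-(t-W^\top\theta)^2/(2\omega\sigma_u^2)\}]}{E\exp\{-(t-W^\top\theta)^2/(2\omega\sigma_u^2)\}}.$$
It is real analytic for $\omega>0$ and tends to $Eg(X^\top\theta)$ as $\omega\to\infty$. If it is a polynomial on an interval, it must equal this constant. Exact polynomial extrapolation then forces $g(t)=Eg(X^\top\theta)$.

**Bias of corrected least squares.** Let the $X_j$ be independent and standardized, with third moments alternating between $1$ and $-1$. Let $g(x)=x+x^2$ and $\theta_j=s^{-1/2}$ for $j\le s$. Corrected least squares estimates $\operatorname{Cov}(X_j,Y)=s^{-1/2}\pm s^{-1}$, and normalization does not remove this bias. It needs $s\gg\sqrt n$ for centred root-$n$ limits, whereas Theorem 2.2 needs $s\ge C_0(\log n)^2$.

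## 5. CONCLUSION

For the class (A1)–(A7), knowledge of the error covariance suffices for the oracle property once the index involves a large enough multiple of $(\log n)^2$ variables. This order cannot be reduced. The exact constant in the threshold, semiparametric efficiency, links with zero average derivative, and dependence of unknown or unbounded range are not treated here.

## REFERENCES

Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probability Theory and Related Fields*, 72:289–303.

Carroll, R. J. and Li, K.-C. (1992). Measurement error regression with unknown link: dimension reduction and data visualization. *Journal of the American Statistical Association*, 87:1040–1050.

Cook, J. and Stefanski, L. (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 89:1314–1328.

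Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *The Annals of Statistics*, 45:2400–2426.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation*, 43:491–499.

Erdogdu, M. A., Bayati, M. and Dicker, L. H. (2016). Scalable approximations for generalized linear problems. arXiv:1611.06686.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360.

Geary, R. C. (1942). Inherent relations between random variables. *Proceedings of the Royal Irish Academy A*, 47:63–76.

Goldstein, L. and Wei, X. (2019). Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. *Information and Inference*, 8:125–159.

Li, B. and Yin, X. (2007). On surrogate dimension reduction for measurement error regression: an invariance law. *The Annals of Statistics*, 35:2143–2172.

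Liang, H. and Li, R. (2009). Variable selection for partially linear models with measurement errors. *Journal of the American Statistical Association*, 104:234–248.

Liang, H. and Wang, N. (2005). Partially linear single-index measurement error models. *Statistica Sinica*, 15:99–116.

Lin, H., Shi, J., Tong, T. and Zhang, R. (2022). Partially linear single-index model in the presence of measurement error. *Journal of Systems Science and Complexity*, 35:2361–2380.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *The Annals of Statistics*, 40:1637–1664.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*, 19:1145–1190.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association*, 108:177–186.

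Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *The Annals of Statistics*, 14:1139–1151.

Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, 118:1151–1261.

Wang, Z. and Zhang, X. (forthcoming). Variable selection and estimation for partially linear single-index errors-in-variables model. *REVSTAT – Statistical Journal*.

Yang, Y., Tong, T. and Li, G. (2019). SIMEX estimation for single-index model with covariate measurement error. *AStA Advances in Statistical Analysis*, 103:137–161.

Zhang, J., Zhu, L. and Zhu, L. (2014). Surrogate dimension reduction in measurement error regressions. *Statistica Sinica*, 24:1341–1363.

## APPENDIX

### Preliminary lemmas

Put $\delta=s^{-1/2}$. Through the proof of Theorem 2.1 we assume its hypotheses, so that
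$$K_0\le K\le\lceil\log n\rceil,\qquad K\delta\le c_0,\qquad \eta\le c_0\delta.$$
Positive constants $c,C$ depend only on $m$ and $L$, and may change between occurrences. We choose $c_0\le1$ small and $K_0$ large after these constants. Note that $\delta\le1/K_0$ and $n\ge e^{K_0-1}$.

Within a residue class modulo $m+1$, the coordinates of an $m$-dependent vector $R$ are independent. The Hölder and Marcinkiewicz–Zygmund inequalities therefore give
$$E\prod_{j\in J}|f_j(R_j)|\le\prod_{j\in J}\|f_j(R_j)\|_{L^{m+1}},\qquad \|x^\top\bar O\|_{L^{12}}\le C\|x\|. \tag{A.1}$$

For a matrix, $\|\cdot\|_\infty$ is the maximal absolute row sum. We have
$$\|\Sigma\|_\infty+\|\Sigma^{-1}\|_\infty\le C. \tag{A.2}$$
Indeed, $\Sigma$ is banded with bounded entries. The matrix $(I-\Sigma/C)^k$ has bandwidth $km$ and operator norm at most $(1-c)^k$. Its row sums are thus at most $(2km+1)^{1/2}(1-c)^k$, and the Neumann series proves (A.2); compare Demko et al (1984).

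The first lemma uses the induction familiar from the Lovász local lemma and Dobrushin's criterion; see Scott and Sokal (2005).

**Lemma A.1.** *Let $R$ be $\bar D$ or $O$. The function $\ell(t)=\log Ee^{t^\top R}$ is holomorphic on a complex polydisc $\|t\|_\infty\le c$, where $|\ell(t)-\ell(t')|\le C\|t-t'\|_1$. Moreover, $|\ell_\alpha|\le C^{|\alpha|}$, and $\ell_\alpha=0$ if two consecutive points of the support of $\alpha$ are more than $m$ apart.*

**Proof:** Let $\|t\|_\infty\le r$ with $r$ small. Put $f_j=e^{t_jR_j}-1$ and $\Phi_I=E\prod_{j\in I}(1+f_j)$. By (A2) and (A.1), $|E\prod_{j\in J}f_j|\le(Cr)^{|J|}$.

We prove by induction on $|I|$ that $\Phi_I\ne0$ and $|\Phi_I/\Phi_{I\setminus j}-1|\le1/2$ for $j\in I$. Expand the product and isolate the cluster containing $j$:
$$\Phi_I=\Phi_{I\setminus j}+\sum_JE\Big(\prod_{i\in J}f_i\Big)\Phi_{I\setminus J^+}.$$
Here $j\in J\subset I$, consecutive points of $J$ are at most $m$ apart, and $J^+$ is the $m$-neighbourhood of $J$. There are at most $km^{k-1}$ such sets of size $k$. By induction, $|\Phi_{I\setminus J^+}/\Phi_{I\setminus j}|\le2^{(2m+1)|J|}$. Hence
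$$|\Phi_I/\Phi_{I\setminus j}-1|\le\sum_{k\ge1}km^{k-1}(2^{2m+1}Cr)^k\le1/2$$
for small $r$.

Thus $\ell$ is holomorphic, and setting one coordinate to zero changes it by at most one. Cauchy's inequalities bound its coefficients and, on the polydisc of half the radius, its first derivatives. The last assertion follows from independence across a gap. □

For a series $F$, define
$$|F|_k=\max_j\sum_{|\alpha|=k,\ \alpha_j\ge1}|F_\alpha|,\qquad k\ge1.$$
Since $(\partial_xF)_\alpha=\sum_ix_i(\alpha_i+1)F_{\alpha+1_i}$, where $1_i$ is the $i$th unit multi-index,
$$|\partial_xF|_k\le(k+1)\|x\|_\infty|F|_{k+1}. \tag{A.3}$$

At most $k(2m+1)^{k-1}$ linked multi-indices of degree $k$ contain a given position. Lemma A.1 gives $|\kappa|_k+|Q|_k\le C^k$. Consequently
$$|\kappa(z\theta)|\le s\sum_{k\ge2}(C\delta|z|)^k\le C|z|^2\qquad(|z|\le c/\delta).$$
By (A4), this implies $1/L\le|\tau|\le C$. We conclude that
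$$\|\gamma\|_\infty\le C\delta,\qquad |b_0|_k\le\delta C^k,\qquad Ee^{zS}\le e^{Cz^2}\quad(z\in\mathbb R,\ |z|\le c/\delta). \tag{A.4}$$
The series $b_0$ has only linked monomials, because deleting one point from a set with gaps at most $m$ leaves gaps at most $2m$.

**Lemma A.2.** *With probability at least $1-1/n$,*
$$|\hat M-M|_k\le C^k\eta\quad(\text{on linked monomials},\ k\le K),\qquad |\hat Q-Q|_k\le C^k\eta\quad(k\le K+1).$$
*On this event, $\|\hat\Sigma-\Sigma\|_\infty\le C\eta$ and $\|\hat\Sigma^{-1}\|_\infty\le C$.*

**Proof:** By the inequalities of Chebyshev and Hoeffding, a median of $B$ means, based on $n'$ observations of variance $\sigma^2$, has error at most $2\sigma/\lfloor n'/B\rfloor^{1/2}$ except with probability $e^{-B/8}$.

We have $|O^\alpha|/\alpha!\le c^{-|\alpha|}\exp(c\sum_{j\in\operatorname{supp}\alpha}|O_j|)$. So (A.1) gives $\|O^\alpha/\alpha!\|_{L^4}\le C^{|\alpha|}$. Also $N_0\le dC^K$, and thus $B\le C\log(nd)$. With probability at least $1-1/n$, every moment in Step 1 therefore has error at most $C^{|\alpha|+1}\eta$.

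Fix a linked $\alpha$ of degree $k\le K+1$, and set $t_j=0$ outside its support. Put $F_0=Ee^{t^\top O}$ and $F_1=E(Ye^{t^\top O})$. Let $E_0,E_1$ be the polynomials whose coefficients are the corresponding estimation errors at multi-indices $\alpha'\le\alpha$. For $\|t\|_\infty\le r$ and small $r$,
$$|E_0|+|E_1|\le C\eta(1-Cr)^{-k},\qquad |F_0|^{-1}\le e^{Crk},\qquad |F_1|\le C^k.$$
By (A7), $\eta\le Cn^{-1/(2L)}$. Since $k\le\log n+2$, a small constant $r$ ensures $|E_0/F_0|\le1/2$. Then
$$\left|\frac{F_1+E_1}{F_0+E_0}-\frac{F_1}{F_0}\right|+\left|\log\Big(1+\frac{E_0}{F_0}\Big)\right|\le C^k\eta.$$
The coefficients of $t^\alpha$ in these two functions are the errors of the substitution estimates. Apply Cauchy's inequality and sum over linked $\alpha$. The matrix bounds follow from the case $k=2$ and (A.2). □

Fix a small constant $\rho>0$ and put $\|F\|_\rho=\sum_{k\ge1}\rho^k|F|_k$. Write $b_*=\Pi b_0$, and let $b^\circ$ be the part of $b_0$ of degree at most one in the $\mathcal Z$ variables. By (A.3), (A.4) and Lemma A.2, we can choose $\rho$ so that
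$$\|b_*\|_\rho\le\delta,\qquad \|b^\circ-b_*\|_\rho\le\delta e^{-K}, \tag{A.5}$$
and, on the event of Lemma A.2, for every vector $y$,
$$\|\Pi(\hat M-M)\|_\rho\le C\eta,\quad \|\Pi\partial_y(\hat Q-Q)\|_\rho\le C\eta\|y\|_\infty,\quad \|\Pi\partial_y\hat Q\|_\rho\le C\|y\|_\infty. \tag{A.6}$$

**Lemma A.3.** *There is $c_1>0$ such that, if $\|v-(\Sigma\gamma)_{\mathcal X}\|_\infty\le c_1\delta$, Step 2 is well defined, its groups are more than $m(K+1)$ apart, and*
$$\|w_l\|_1\le C/\delta,\qquad \|w_l\|\le Cl,\qquad |w_l^\top\Sigma\gamma-1|\le1/8. \tag{A.7}$$
*For these weights, held fixed, put $\xi_l=w_l^\top\bar D$. Then, for $2\le r\le K$,*
$$\pi_r=E\{g(X^\top\theta)\xi_1\cdots\xi_r\},\qquad |\pi_r|\le r!C^r. \tag{A.8}$$
*With probability at least $1-1/n$, Step 3 gives $|\hat\pi_r-\pi_r|\le\eta\,r!C^r$ for all these $r$.*

**Proof:** The vector $(\Sigma\gamma)_{\mathcal X}$ has at most $(2m+1)s$ nonzero entries, each bounded by $C\delta$. Its Euclidean norm is at least $\gamma^\top\Sigma\gamma/\|\gamma\|\ge L^{-2}$. So at least $cs$ of its entries exceed $c\delta$ in absolute value. For small $c_1$, the same holds for $v$, and $c\delta\le\|v\|_\infty\le C\delta$.

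It follows that $N|v|_{(N)}^2\ge c$ and $N\le Cs$. Hence $N\ge cs$ and $|v|_{(N)}\ge c\delta$. The groups and gaps use at most $N/2+mK(K+1)\le N$ entries, and $|I_l|\ge N/(8l^2)$. Together with $w_l^\top v=1$, this proves (A.7) for small $c_1$.

Given $(Y,D)$, the variables $w_l^\top(\zeta-\bar O')$ are independent and centred. Thus $\pi_r=E(Y\xi_1\cdots\xi_r)$. The term $\varepsilon$ contributes zero. Each coordinate of $Z$ is within distance $m$ of at most one group. For $r\ge2$, some centred factor $\xi_l$ is therefore independent of that coordinate and the other factors jointly, so $Z^\top\beta$ also contributes zero.

Finally, independence across groups and (A.1) give
$$\Big\|Y\prod_{l\le r}w_l^\top(O-O')\Big\|_{L^2}\le\|Y\|_{L^4}\prod_{l\le r}\|w_l^\top(O-O')\|_{L^4}\le r!C^r.$$
The median-of-means bound completes the proof. □

In the next two lemmas, the weights are any weights supplied by Lemma A.3.

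**Lemma A.4.** *We have*
$$\|\mathcal N(\gamma,b_*,\pi)\|_\rho\le CK\delta^2,\qquad |\mathcal N(\gamma,b_*,\pi)|_1\le C\delta^2.$$
*There is $c_2>0$ with the following property. If $\epsilon:=\|x-\gamma\|_\infty+\|b-b_*\|_\rho\le c_2\delta$ and $|\pi_r'-\pi_r|\le\epsilon'r!C^r$, then $F=\mathcal N(x,b,\pi')-\mathcal N(\gamma,b_*,\pi)$ satisfies*
$$\|F\|_\rho\le CK\delta(\epsilon+\epsilon'),\qquad |F|_1\le C\delta(\epsilon+\epsilon').$$

**Proof:** Allow $x$ and $b$ to be complex, with $\epsilon\le2c_2\delta$. Then $\|x\|_\infty+\|b\|_\rho\le C\delta$. Writing $b^{(k)}$ for the homogeneous parts of $b$, we have
$$\Delta(t,z)=\sum_{k\ge1}\sum_{r=1}^k\frac{z^r}{r!}\,\partial_x^{r-1}b^{(k)}(t). \tag{A.9}$$
Let $[z^r]$ denote the coefficient of $z^r$. By (A.3),
$$|[z^r]e^\Delta|_1=|[z^r]\Delta|_1\le\|x\|_\infty^{r-1}|b|_r\le(C\delta)^r. \tag{A.10}$$

*The functional $\Lambda$.* By (A.7), $|a_l'(0)-1|\le1/4$ for small $c_2$. By (A.7) and (A.10), $|[z^r]a_l|\le(C\delta)^{r-1}$ for $r\ge2$. For series in $z$, use the submultiplicative norm $\|F\|_{(R)}=\sum_r|F_r|R^r$, where $R=c/\delta$. For every sufficiently small $c$, we have $\|a_l/z-1\|_{(R)}\le1/2$, and hence $\|z/a_l\|_{(R)}\le2$.

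Any series with $F(0)=0$ has a unique expansion
$$F\equiv f_1z+\sum_{r=2}^Kf_rP_r\pmod{z^{K+1}},\qquad |f_r|\le(2/R)^r\|F\|_{(R)}. \tag{A.11}$$
To obtain it, remove the linear term and divide by $a_1a_2$. The constant term is then $f_2$. Remove it, divide by $a_3$, and continue. Removing a term does not increase the norm, and division by one $a_l$ multiplies it by at most $2/R$.

By definition, $\Lambda F=\sum_{r=2}^Kf_r\pi_r$. For $F=z^k$ we have $f_r=0$ when $r<k$. Since $K/R$ is small, (A.8) gives
$$|\Lambda z^k|\le\sum_{r=k}^K(2/R)^rR^k\,r!C^r\le k!C^k. \tag{A.12}$$

*The exponential.* If $F_1,\dots,F_u$ are homogeneous in $t$ of positive degrees, then
$$\|\Pi(F_1\cdots F_u)\|_\rho\le u(4mK)^{u-1}\prod_i\|F_i\|_\rho. \tag{A.13}$$
Indeed, a retained monomial containing position $j$ is supported in a fixed window of at most $4mK$ positions. One of its $u$ factors contains $j$, and each other factor contains a position in that window.

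Expand $\Pi[z^r]e^\Delta$ by (A.9), for $r\le K$. A product of $u$ terms with indices $(k_i,r_i)$ contributes only if $\sum r_i=r$ and $\sum(k_i-r_i+1)\le K$. In particular, $\sum k_i\le2K$. Put $y=\|x\|_\infty/\rho$. By (A.3),
$$\|\partial_x^{r_i-1}b^{(k_i)}\|_\rho\le(k_iy)^{r_i-1}\|b^{(k_i)}\|_\rho.$$
The multinomial theorem gives
$$\sum_{r_1+\dots+r_u=r}\ \prod_i\frac{(k_iy)^{r_i-1}}{r_i!}\le\frac{(2Ky)^{r-u}}{(r-u)!}.$$
Using (A.13) and summing over the $k_i$, we obtain
$$\|\Pi[z^r]e^\Delta\|_\rho\le\sum_{u=1}^r\frac{(4mK)^{u-1}\|b\|_\rho^u}{(u-1)!}\,\frac{(2Ky)^{r-u}}{(r-u)!}\le\frac{C\delta(CK\delta)^{r-1}}{(r-1)!}. \tag{A.14}$$

*Conclusion.* Since $K\delta\le c_0$, the bounds (A.10), (A.12) and (A.14) yield
$$\|\mathcal N(x,b,\pi)\|_\rho\le C\delta\sum_{r=2}^Kr(CK\delta)^{r-1}\le CK\delta^2,\qquad |\mathcal N(x,b,\pi)|_1\le\sum_{r=2}^Kr!(C\delta)^r\le C\delta^2.$$
The map $\mathcal N$ is holomorphic in $(x,b)$ on the ball of radius $2c_2\delta$. Cauchy's inequality along complex lines gives the Lipschitz constants $CK\delta$ and $C\delta$ on the ball of half that radius. Finally, $\mathcal N$ is linear in $\pi$, so the displayed bounds, multiplied by $\epsilon'$, apply to $\pi'-\pi$. □

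Define the exact correction
$$H_0=\Pi(M-\partial_\beta Q)-b_*.$$
It does not depend on the weights. Its linear coefficient vector is $h_0=\mu-\Sigma\phi$.

**Lemma A.5.** *We have $\|H_0-\mathcal N(\gamma,b_*,\pi)\|_\rho\le C\delta e^{-K}$.*

**Proof:** Differentiation along $\gamma$ preserves the degree in the $\mathcal Z$ variables. Hence $b_0$ and $b^\circ$ give the same $a_l$ and the same value of $\mathcal N$. By (A.5) and Lemma A.4, it suffices to bound $H_0-\mathcal N(\gamma,b_0,\pi)$. We may therefore take
$$\Delta(t,z)=\kappa(t+z\gamma)-\kappa(t)-\kappa(z\gamma),$$
and (A.11) remains available. Write $E_z\psi=E(\psi e^{zS})/Ee^{zS}$. By Lemma A.1, this is defined for complex $|z|\le2R$, where $R=c/\delta$ and $c$ is small.

Fix a multi-index $\alpha$ retained by $\Pi$, and put
$$\psi=[t^\alpha]e^{t^\top\bar D-\kappa(t)},\qquad F(z)=E_z\psi=[t^\alpha]e^{\Delta(t,z)}.$$
Apply Cauchy's inequality in the at most $K$ variables of $\operatorname{supp}\alpha$. Lemma A.1 and (A.1) give $\|\psi\|_{L^2}\le C^K$ and $|F(z)|\le C^K$ for $|z|\le2R$. Thus $\|F\|_{(R)}\le C^K$. In the expansion (A.11) of $F$, we have $f_1=(b_0)_\alpha$ and $|f_r|\le C^K(C\delta)^r$.

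Let
$$\Xi=\psi-\sum_{r=2}^Kf_r\xi_1\cdots\xi_r,\qquad G_0(x)=G(x/\tau).$$
Then $G_0(S)=g(X^\top\theta)$ and $EG_0'(S)=1$. By (2.1) and (A.8),
$$\{H_0-\mathcal N(\gamma,b_0,\pi)\}_\alpha=E\{\Xi G_0(S)-f_1G_0'(S)\}. \tag{A.15}$$

*Size of $\Xi$.* Expand each $\xi_1\cdots\xi_r$ into products of $r$ distinct centred covariates. The absolute coefficients sum to at most $(C/\delta)^r$. Each such product has $L^2$ norm at most $C^r$. Its $E_z$-expectation is a coefficient of $\exp\{\kappa(t+z\gamma)-\kappa(z\gamma)\}$, so it too is bounded by $C^r$.

Consequently, $\Xi$ is a linear combination, with total absolute coefficient at most $C^K$, of variables that each depend on at most $K$ covariates and have $L^2$ norm at most $C^K$. Also, $\Psi(z)=E_z\Xi-f_1z$ is bounded by $C^K$ on $|z|\le R$.

*Order of vanishing.* Under $E_z$, the mean of $\xi_l$ is $a_l(z)$. A joint cumulant of two or more distinct $\xi_l$ is the corresponding mixed directional derivative of $\kappa$ at $z\gamma$. Its coefficient of $z^k$ involves only coefficients of $\kappa$ with one position from each of these groups and $k$ further positions.

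Two successive groups are more than $m(K+1)$ apart. If $k\le K$, a gap larger than $m$ remains, and the coefficient vanishes by Lemma A.1. The moment–cumulant formula now gives
$$E_z(\xi_1\cdots\xi_r)\equiv P_r(z)\pmod{z^{K+1}}.$$
Thus $\Psi$ has a zero of order at least $K+1$ at the origin. By the Schwarz lemma, $|\Psi(z)|\le C^K(|z|/R)^K$ for $|z|\le R$.

*Fourier bound.* For real $v$, put $\Phi(v)=E\{(\Xi-ivf_1)e^{ivS}\}$. If $|v|\le R$, then $\Phi(v)=\Psi(iv)Ee^{ivS}$, and (A6) gives
$$|\Phi(v)|\le(C\delta|v|)^Ke^{-cv^2}\le(C\delta\sqrt K)^K\le C^K\delta^{K/2}.$$
If $|v|>R$, apply (A6) to each term of $\Xi$, conditioning on its at most $K\le\sqrt s$ covariates. This gives $|\Phi(v)|\le C^K(1+|v|)e^{-cs}$. Since $s\ge K/\delta\ge K\log(1/\delta)$, in both cases
$$|\Phi(v)|\le C^K\delta^{cK}(1+|v|). \tag{A.16}$$

*Passage to the link.* Put $x_0=K+\log(1/\delta)$. Let $G_1(x)=G_0(x)\chi(x/x_0)$, where $\chi$ is a fixed smooth cutoff equal to one on $[-1,1]$ and zero outside $[-2,2]$. By (A4), Plancherel's identity and the Cauchy–Schwarz inequality,
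$$G_1(x)=\int e^{ivx}\nu(v)\,dv,\qquad \int(1+|v|)|\nu(v)|\,dv\le e^{Cx_0}.$$
With $G_1$ in place of $G_0$, the right side of (A.15) equals $\int\Phi\nu$. By (A.16), it is at most $C^K\delta^{cK-C}$ in absolute value.

The contribution of $G_0-G_1$ is at most
$$C^K\big(Ee^{C|S|}1\{|S|>x_0\}\big)^{1/2}\le C^Ke^{-cx_0^2}\le C^K\delta^{cK}.$$
Here we used (A.4) and Chernoff's bound with parameter $cx_0$, which is admissible because $x_0\le2/\delta$.

Thus every coefficient (A.15) is bounded by $C^K\delta^{cK-C}$. Passing to $\|\cdot\|_\rho$ costs another factor $C^K$. Since $K\ge K_0$ and $\delta\le1/K_0$, the result is at most $\delta e^{-K}$ for large $K_0$. □

### Proof of Theorem 2.1

**Proof:** First apply Lemmas A.3–A.5 with the deterministic vector $v=(\Sigma\gamma)_{\mathcal X}$. They give
$$\|H_0\|_\rho\le C\delta(K\delta+e^{-K}),\qquad \|h_0\|_\infty\le C\delta(\delta+e^{-K}). \tag{A.17}$$

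Work on the event of Lemma A.2. From (2.5),
$$\phi(H)-\phi=\hat\Sigma^{-1}\{\hat\mu-\mu-(\hat\Sigma-\Sigma)\phi-(h-h_0)\},$$
$$b(H)-b_*=\Pi\{\hat M-M-\partial_{\beta(H)-\beta}\hat Q-\partial_\beta(\hat Q-Q)\}-(H-H_0).$$
By (A.6), therefore,
$$\|\phi(H)-\phi\|_\infty\le C(\eta+\|h-h_0\|_\infty),\qquad \|b(H)-b_*\|_\rho\le C(\eta+\|H-H_0\|_\rho). \tag{A.18}$$

Taking $H=0$ shows that the vector $v$ in Step 2 satisfies
$$\|v-(\Sigma\gamma)_{\mathcal X}\|_\infty\le C(\eta+\delta^2+\delta e^{-K})\le c_1\delta.$$
Lemmas A.3–A.5 thus apply to the estimated weights. These weights are independent of the second half of the sample. With total probability at least $1-2/n$, the bounds on $\hat\pi$ hold as well.

Put $\epsilon_i=\|H^{(i)}-H_0\|_\rho$. Whenever $C(\eta+\epsilon_i)\le c_2\delta$, (A.18) and Lemmas A.4 and A.5 give
$$\epsilon_{i+1}\le CK\delta(\epsilon_i+\eta)+C\delta e^{-K}\le\tfrac13(\epsilon_i+\eta)+C\delta e^{-K}.$$
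For small $c_0$ and large $K_0$, (A.17) and induction show that this proviso holds at every step, and that
$$\epsilon_i\le3^{-i}\epsilon_0+\eta+C\delta e^{-K}.$$
In particular, $\epsilon_K\le C(\eta+\delta e^{-K})$. In the last iteration, use Lemma A.5 and the bound on linear coefficients in Lemma A.4. This yields
$$\|\hat h-h_0\|_\infty\le C\delta(\eta+e^{-K}). \tag{A.19}$$
Substitution in (A.18) proves the theorem. □

### Proof of Theorem 2.2

**Proof:** Since $|\tau|$ is bounded above and below, the signal condition also holds for $\phi$. As $\|\phi\|\le C$, it implies $|\mathcal A|\eta^2\to0$. For large $C_0$ and $n$, Theorem 2.1 gives $\|\hat\phi-\phi\|_\infty\le C\eta$ with probability at least $1-2/n$. This proves (i).

For (ii), it suffices to study the refit on the deterministic set $\mathcal A$. Deleting inactive variables preserves (1.1) and (A1)–(A6). Condition (A7) holds for each half sample because $|\mathcal A|\le n$. We drop the subscript $\mathcal A$ and put $\eta_0=\sqrt{\log n/n}$.

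Consider (3.1) and write $x=\hat\phi-\phi$. By Theorem 2.1, Lemma A.2 and (A.19), an event determined by the training half has probability tending to one and gives
$$\|x\|_\infty+\|\hat\Sigma-\Sigma\|_\infty\le C\eta_0,\qquad \|\hat\Sigma^{-1}\|_\infty\le C,\qquad \|\hat h-h_0\|_\infty\le C\delta\eta_0.$$
The matrices are symmetric, so their bounds also hold in operator norm.

Put $\Gamma=\mu'-\Sigma'\phi-h_0$. This is the sample covariance of $O$ and $Y^\circ$ on the other half, minus its expectation. For any deterministic $y$, with $u=\hat\Sigma^{-1}y$,
$$y^\top(\tilde\phi^{(1)}-\phi)=u^\top\Gamma-u^\top(\hat h-h_0)+u^\top(\hat\Sigma-\Sigma)x-u^\top(\Sigma'-\Sigma)x.$$

The sample covariance of two variables has standard deviation at most $Cn^{-1/2}$ times the product of their centred $L^4$ norms. Condition on the training half and use (A.1). We have $\|\bar Y^\circ\|_{L^4}\le C$, $\|x\|\le C|\mathcal A|^{1/2}\eta_0$, $\|u-\Sigma^{-1}y\|\le C\eta_0\|y\|$ and $\eta_0\le\delta$. Hence
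$$y^\top(\tilde\phi^{(1)}-\phi)=y^\top\Sigma^{-1}\Gamma+\operatorname{Rem}(y), \tag{A.20}$$
where, on the event above, the conditional $L^2$ norm of the remainder is at most
$$C\big(\|y\|_1\delta\eta_0+\|y\|\,|\mathcal A|^{1/2}\eta_0n^{-1/2}\big). \tag{A.21}$$
The leading term has $L^2$ norm at most $C\|y\|n^{-1/2}$.

Now $\delta\sqrt{\log n}\to0$ and $|\mathcal A|\eta_0^2\to0$. So (A.21) is $o(n^{-1/2})$ when $\|y\|_1=O(1)$. Replacing sample centring by population centring costs $O_p(n^{-1})$. Averaging over the two halves gives
$$\sqrt n\,y^\top(\tilde\phi-\phi)=\frac1{\sqrt n}\sum_{i=1}^ny^\top\Sigma^{-1}\{\bar O_i\bar Y_i^\circ-E(\bar O\bar Y^\circ)\}+o_p(1). \tag{A.22}$$

Take $y=a_\tau$. By (A.1) and Hölder's inequality, the summands have bounded third absolute moments. Conditioning on $(D,\zeta)$ and using (A3) shows that
$$\sigma_n^2\ge L^{-1}E(y^\top\Sigma^{-1}\bar O)^2\ge c.$$
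Lyapunov's theorem therefore applies to (A.22).

It remains to normalize the index. Apply (A.20) and (A.21) to each coordinate vector, and to $y=\theta$, for which $\|\theta\|_1\le1/\delta$. This gives
$$\|\tilde\gamma-\gamma\|^2=O_p(s/n),\qquad \theta^\top(\tilde\gamma-\gamma)=O_p(\eta_0).$$
The first active coordinate of $\tilde\gamma$ has the correct sign with probability tending to one. Hence $\tilde\tau-\tau=O_p(\eta_0+s/n)$. Since $|a^\top\gamma|\le C\delta\|a\|_1$,
$$a^\top\gamma\,(\tilde\tau^{-1}-\tau^{-1})=O_p(\delta\eta_0+\sqrt s/n)=o_p(n^{-1/2}).$$
It follows that $a^\top(\tilde\vartheta-\vartheta)=a_\tau^\top(\tilde\phi-\phi)+o_p(n^{-1/2})$, which proves the normal limit.

Finally, $\|x\|$, $\|\hat\Sigma^{-1}-\Sigma^{-1}\|_\infty$ and $\tilde\tau-\tau$ tend to zero in probability. By (A.1), conditionally on the training half, the two centred factors defining $\hat\sigma_n$ differ from $a_\tau^\top\Sigma^{-1}\bar O_i$ and $\bar Y_i^\circ$ by $o_p(1)$ in empirical $L^4$ norm. The products then differ by $o_p(1)$ in empirical $L^2$ norm. The sample variance of the true products is $\sigma_n^2+o_p(1)$, because their third absolute moments are bounded. Thus $\hat\sigma_n/\sigma_n\to1$ in probability. □

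### Proof of Theorem 2.3

**Proof:** The construction moves a rare jump, invisible to a periodic link, between a covariate and its measurement error. Take $g=\sin$ and $\beta=0$. Let $Z$, $V$ and $\varepsilon$ be standard normal and independent of each other and of everything else. Put $\omega=e^{-2\pi\sqrt s}$, and define $a>0$ by
$$a^{-2}=s-2+(1-4\omega/3)^2+(2\omega/3)^2.$$
Then $s^{-1/2}\le a\le(3/s)^{1/2}$. Let $J$ take each of the values $\pm2\pi/a$ with probability $\omega a^2/(8\pi^2)$, and be zero otherwise. We have
$$EJ=0,\qquad \operatorname{Var}J=\omega,\qquad Ee^{|J|}\le2,\qquad aJ\in2\pi\mathbb Z.$$

Write
$$\Sigma_\omega=\begin{pmatrix}1-\omega&1/2\\1/2&1\end{pmatrix},$$
and let $\Sigma_0$ be the same matrix with $\omega=0$. Consider two types of bivariate block. All displayed summands are independent.

| Type | Covariates | Measurement errors | Index coefficients |
|---|---|---|---|
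| I | $N(0,\Sigma_\omega)+(J,0)^\top$ | $N(0,I_2)$ | $(a,0)^\top$ |
| II | $N(0,\Sigma_0)$ | $N\{0,\operatorname{diag}(1-\omega,1)\}+(J,0)^\top$ | $a(1-4\omega/3,\ 2\omega/3)^\top$ |

In the first model, $(X_1,X_2)$ has type I and $(X_3,X_4)$ has type II, independently. In the second, the types are exchanged. All remaining covariates and errors are independent standard normal variables. Coordinates $5,\dots,s+1$ have coefficient $a$, and later coordinates have coefficient zero. Both index vectors have norm one and exactly $s$ nonzero entries. In both models, $\Sigma_u=I_p$.

For either type, the observed block is $(J,0)^\top$ plus a centred Gaussian vector with covariance $\Sigma_\omega+I_2$. Let $S^\circ$ be the Gaussian part of $X^\top\theta$. Periodicity gives $Y=\sin S^\circ+\varepsilon$. The covariance of $S^\circ$ with the Gaussian part of an observed block does not depend on the type, because
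$$\Sigma_\omega\binom a0=\Sigma_0\binom{a(1-4\omega/3)}{2a\omega/3}.$$
By symmetry, $\operatorname{Var}S^\circ$ is also the same in the two models. Thus $S^\circ$ and the Gaussian part of $W$ have the same joint distribution in both, and they are independent of the two jumps. The distributions of $(Y,W,T)$ coincide.

Conditions (A1)–(A3) and (A5) hold with an absolute constant $L$. Since $\operatorname{Var}S^\circ\le3/2$, the common value of $\tau$ is $E\cos S^\circ\ge e^{-3/4}$, which gives (A4). For $s\ge16$, conditioning on at most $\sqrt s$ covariates leaves at least $s-3-\sqrt s\ge s/2$ independent normal coordinates with coefficient $a$. The conditional characteristic function in (A6) is then bounded by $e^{-v^2/4}$. For $s<16$, (A6) holds trivially when $L\ge8$.

Coordinate 2 is active in exactly one of the models. The smallest nonzero coefficient is
$$2a\omega/3\ge\tfrac23s^{-1/2}e^{-2\pi\sqrt s}\ge e^{-7\sqrt s},$$
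and the two values of $\theta_1$ differ by $4a\omega/3$. This proves (i)–(iii).

Any procedure has the same distribution in both models. The two events of correct selection are disjoint. So are the two events of estimating $\theta_1$ with error less than $e^{-7\sqrt s}$. In each pair, one event has probability at most $1/2$. □
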